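# Deterministic (1+ε)-approximate k-means in time O(nd + n log k) + k^{O(k/ε)}

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that computes a $(1+\varepsilon)$-approximate $k$-means clustering of $n$ points in $\mathbb R^d$ in time $O(nd+n\log k)+k^{O(k/\varepsilon)}$, with absolute hidden constants. It outputs the centers and the cluster of every point. The model is the real RAM, with the floor function restricted to word-size results. If the coordinates are word-size integers, the time is $O(nd)+k^{O(k/\varepsilon)}$.

## 1. Introduction

The $k$-means problem asks for a partition of $n$ points in $\mathbb R^d$ into at most $k$ clusters that minimizes the total squared distance from the points to the centroids of their clusters. It is NP-hard already for $k=2$. In many applications $n$ and $d$ are large and $k$ is small, so one looks for approximation schemes whose dependence on the input size $nd$ is as mild as possible.

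Kumar, Sabharwal and Sen [20] gave the first scheme that is linear in $nd$ for every fixed $k$ and $\varepsilon$. It takes time $2^{(k/\varepsilon)^{O(1)}}nd$ and succeeds with constant probability. This leaves three things to improve: the coefficient of $nd$, the exponent, and the use of randomness. We improve all three in one algorithm, and the coefficient of $nd$ becomes an absolute constant.

### 1.1. Related work

Inaba, Katoh and Imai [16] solved the problem exactly in time $O(n^{kd+1})$. The schemes of Matoušek [22] and of Har-Peled and Mazumdar [15] are fast in low dimension but exponential in $d$.

After [20], Chen [5] used coresets to separate the exponential term from $nd$. Feldman, Monemizadeh and Sohler [10] then reached
$$O(nkd+d\,\mathrm{poly}(k/\varepsilon))+2^{\tilde O(k/\varepsilon)}.$$
Jaiswal, Kumar and Yadav [18] obtained $2^{\tilde O(k/\varepsilon)}nd$ by $D^2$-sampling.

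Faster coreset constructions come closest to our leading term. Draganov, Saulpic and Schwiegelshohn [9] take $\tilde O(nd)$ time. Charikar et al. [4] find a $\mathrm{poly}(k)$-approximation, from which a coreset can be sampled, in expected time $O(nd+n\log n)$, and faster on sparse data. These methods, like [5, 10, 18], are randomized. Solving a coreset also yields only the centers, and assigning the points to them directly costs $nkd$.

For high dimension, the best published deterministic bound that we know is due to Cohen-Addad, Saulpic and Schwiegelshohn [8]:
$$k^{\log\log k+\varepsilon^{-O(1)}}\mathrm{poly}(nd)+2^{k\log^3k\cdot\varepsilon^{-O(1)}}.$$

Karthik and Minzer [19], repairing a reduction from [7], rule out time $2^{(k/\varepsilon)^{1-\beta}}\mathrm{poly}(nd)$ for every constant $\beta>0$, under Almost ETH and for $k=\tilde\omega(1/\varepsilon)$. Bounds of the form $O(\text{input size})+f(\text{parameter})$ are studied in [3] under the name *truly linear FPT*.

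### 1.2. Our contributions

We use a real RAM with unit-cost arithmetic, comparisons and square roots, together with the usual operations on integer words. A word has $\Theta(\log T)$ bits, where $T$ is the stated time bound. The floor function is applied only when its result fits in $O(1)$ words.

**Theorem 1.1.** *Let $k\ge2$ and $0<\varepsilon\le1$. Given $n$ points in $\mathbb R^d$, a deterministic algorithm computes a $(1+\varepsilon)$-approximate $k$-means partition and its centroids in time*
$$O(nd+n\log k)+k^{O(k/\varepsilon)}.$$
*If the coordinates are integers of $O(1)$ words each, the time is $O(nd)+k^{O(k/\varepsilon)}$. All hidden constants are absolute.*

The first bound needs no assumption on the spread of the points. For 2-means it reads $O(nd)+2^{O(1/\varepsilon)}$. The term $nd$ is necessary even for $k=2$, since a single nonzero coordinate hidden in an otherwise zero input must be found.

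The algorithm replaces the input by a point set with few distinct points, on which all partitions have nearly the same cost as before, up to a common shift. Three ideas are involved.

1. In $O(d+\log k)$ time per point, we write the input as a matrix with few distinct rows plus a residual not much larger than the optimum. Low precision suffices for the residual, so table lookups give approximate principal components in linear time.
2. We round the weaker components with small error in *spectral* norm. This needs only $O(\log k)$ bits per coordinate on average, however small $\varepsilon$ is.
3. The possible centroids lie in a few convex bodies of small Gaussian width. We construct nets of size $k^{O(1/\varepsilon)}$ for these bodies.

Several ingredients are borrowed. Reduction to $O(k/\varepsilon)$ principal components is due to Cohen et al. [6], and our repeated halving is in the spirit of Frequent Directions [13]. Projection to a line appears in [4]; we choose the line by Bang's argument [2]. The lookups are the Four Russians method [1], the powering in Lemma 2.5 is standard [14], and Lemma 2.3 is an exponential grid as in [15]. The spectral rounding resembles a weak regularity lemma [12], and it allots bits to components as in transform coding.

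## 2. Preliminaries

Assume $n>k$. Logarithms are to base 2. We identify a list of $n$ points with the matrix $X$ that has them as rows, and we call the input $P$. The first $r$ columns of $X$ form $X_{\le r}$, and the others form $X_{>r}$. Eigenvalues $\lambda_j$ are listed in decreasing order.

Let $\mathcal C$ be a partition of the rows into at most $k$ parts, and let $\Pi$ project orthogonally onto the span of their indicator vectors. Then
$$\mathrm{cost}(X,\mathcal C)=\|(I-\Pi)X\|_F^2=\|X\|_F^2-\mathrm{tr}(\Pi XX^T)=\sum_{S\in\mathcal C}\frac1{2|S|}\sum_{p,q\in S}|p-q|^2. \tag{1}$$
Let $\Delta(X)$ be the minimum cost.

**Fact 2.1.**

(a) Cost is invariant under isometries and additive over blocks of columns. Hence $\sum_i\Delta(X_i)\le\Delta(X)$ for disjoint blocks $X_i$.

(b) $|\sqrt{\mathrm{cost}(X,\mathcal C)}-\sqrt{\mathrm{cost}(Y,\mathcal C)}|\le\|X-Y\|_F$.

(c) For $r\ge2k$ we have $\lambda_{r+1}(X^TX)\le2\Delta(X)/r$, because $\Delta(X)\ge\sum_{j>k}\lambda_j(X^TX)$.

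(d) Any $k+1$ points at pairwise distance at least $\rho$ contribute at least $\rho^2/2$ to the cost of any $k$ centers.

**Definition 2.2.** $Y$ is an *$\eta$-proxy of $X$ with offset $a$* if, for all $\mathcal C$,
$$|\mathrm{cost}(Y,\mathcal C)+a-\mathrm{cost}(X,\mathcal C)|\le\eta\,\mathrm{cost}(X,\mathcal C).$$

If $\|X-Y\|_F\le\eta\sqrt{\Delta(X)}$ with $\eta\le1$, then $Y$ is a $3\eta$-proxy with offset 0, by (b). An $\eta$-proxy with nonnegative offset, followed by an $\eta'$-proxy, gives a $((1+\eta)(1+\eta')-1)$-proxy, and the offsets add.

Fix the parameters
$$\ell=\lceil k/\varepsilon\rceil,\qquad \Lambda=\big\lceil \ell\log k+\sqrt{\log(nd)}\,\big\rceil,\qquad b=\lceil\Lambda/\log\Lambda\rceil .$$
Then $k,1/\varepsilon\le\Lambda$, $\ \log(nd)\le\Lambda^2$ and $k=O(b)$. Moreover
$$\Lambda^{O(b)}=2^{O(\Lambda)}\le O(nd)+k^{O(k/\varepsilon)}. \tag{2}$$
So we can afford an additive term $2^{O(\Lambda)}$, and $O(\Lambda)$ bits fit in $O(1)$ words.

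A *coded* matrix is stored as one fixed-length key per row, where rows with equal keys are equal, and one copy of the row for each key that occurs. Our keys always have $O(\Lambda)$ bits, and our coded matrices have $O(\Lambda)$ columns. Two coded matrices with $n$ rows can be added, or placed side by side, in time $O(n)+2^{O(\Lambda)}$ by concatenating keys.

### 2.1. Three matrix subroutines

Throughout, $\Lambda^{-O(1)}\le\delta\le1$.

**Lemma 2.3 (Rounding).** *Let $V$ have $N\le nd$ rows and $r$ columns, with $r\log(2/\delta)=O(\Lambda)$. In time $O(Nr)+2^{O(\Lambda)}$ we can find a coded $\hat V$ with $\|V-\hat V\|_F\le\delta\|V\|_F$ and keys of $O(r\log(2/\delta)+\log\Lambda)$ bits.*

*Proof.* Assume $\sigma=\|V\|_F/\sqrt N>0$. For each row $v$, let $s_v$ be the least of $\sigma,2\sigma,4\sigma,\dots$ that is at least $|v|$. We read it from a table indexed by $\lceil|v|/\sigma\rceil\le N$. Note that $\sum_v s_v^2\le5\|V\|_F^2$.

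Put $Q=\lceil3\sqrt r/\delta\rceil$. Truncate $Qv/s_v$ toward zero to an integer vector $z$, and set $\hat v=s_vz/Q$. Then $|v-\hat v|\le\delta s_v/3$, which gives the error bound.

The key consists of the index of $s_v$ and the Elias codes of the entries $z_j$, which have $O(\log(2+|z_j|))$ bits each and are read from a table. The average of the $|z_j|$ is at most $Q/\sqrt r\le4/\delta$. Concavity of the logarithm gives the key length. ∎

**Lemma 2.4 (Products).** *After $2^{O(\Lambda)}$ preprocessing, the product of a $p\times q$ matrix $A$ and a $q\times r$ matrix $A'$ can be computed with Frobenius error at most $\delta\|A\|_F\|A'\|_F$ in time $O(pqr/\Lambda+pq+qr+pr)$.*

*Proof.* First let $p,q,r\le\Lambda$. Scale each matrix and round it to integers of magnitude $\Lambda^{O(1)}$, with relative Frobenius error at most $\delta/3$. We multiply the two integer matrices exactly.

Cut them into square tiles of side $\lceil\sqrt b\rceil$, leaving any zero padding implicit. Every tile, and every partial sum of tile products, has $O(b)$ entries of magnitude $\Lambda^{O(1)}$. By (2) we can tabulate sums and products of such tiles. The multiplication, with packing and unpacking, then takes time $O(pqr/b^{3/2}+pq+qr+pr)$. Since $b^{3/2}=\Omega(\Lambda)$, this is $O(pq+qr+pr)$.

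In general, cut the three index ranges into intervals of length $\Lambda$ and multiply blockwise. This takes the stated time. The error in output block $(i,j)$ is at most $\delta\sum_h\|A_{ih}\|_F\|A'_{hj}\|_F$, and Cauchy–Schwarz gives the total. ∎

**Lemma 2.5 (Basis).** *Given a positive semidefinite matrix $G$ of order $g$, we can find in time $O(g^{2.91})$ an orthogonal matrix $W$ such that $x^TGx\le2\lambda_{r+1}(G)$ for every $r<g$ and every unit vector $x$ in the column span of $W_{>r}$.*

*Proof.* Let $q\in[4g,8g)$ be a power of two, and compute $A=G^q$ by repeated squaring with Strassen's algorithm. Run Cholesky elimination on $A$, always pivoting on the largest diagonal entry. Up to a permutation of the coordinates, this gives $A=LDL^T$. Here $L$ is unit lower triangular with entries of magnitude at most 1, and $D$ has diagonal $\pi_1\ge\dots\ge\pi_g\ge0$. Let $W$ orthonormalize the columns of $L$ in order.

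For the time bound, update the Schur complement only once every $\lceil\sqrt g\rceil$ steps, using $O(g)$ Strassen products of order $\lceil\sqrt g\rceil$. In between, compute only its diagonal and the pivot column, at cost $O(g^{3/2})$ per step. The total is $O(g^{2.91})$. Recursive block Gram–Schmidt gives $W$ in time $O(g^{2.81})$.

A unit vector $x$ as in the statement is orthogonal to the first $r$ columns of $L$, so $x^TAx\le g^2\pi_{r+1}$. Let $L'$ be the leading submatrix of $L$ of order $r+1$. Forward substitution gives $\|L'^{-1}\|_2^2\le g4^r$, so interlacing gives $\lambda_{r+1}(A)\ge\pi_{r+1}/(g4^r)$. By Jensen's inequality,
$$(x^TGx)^q\le x^TAx\le g^34^r\lambda_{r+1}(G)^q\le(2\lambda_{r+1}(G))^q.\qquad∎$$

## 3. A linear time algorithm in dimension at most 2k

We begin with a special case. Its lemmas are stated in the generality needed in Section 4.

**Theorem 3.1.** *The first bound of Theorem 1.1 holds when $d\le2k$.*

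We group the points roughly, use the groups to round the points, and solve the rounded instance.

### 3.1. Rough grouping

**Lemma 3.2.** *A set $C$ of at most $2k$ points in $\mathbb R^m$ can be preprocessed in time $O(k^6m)$ so that, given $q$, a point $c\in C$ with $|q-c|=O(k^2)\,\mathrm{dist}(q,C)$ is found in time $O(m+\log k)$.*

*Proof.* Discard duplicates; the case $|C|=1$ is trivial. Let $v_1,\dots,v_h$, with $h\le2k^2$, be the normalized differences of pairs from $C$. Put $y=\sum_i s_iv_i$ with arbitrary signs $s_i$. While some $i$ has $s_i\langle y,v_i\rangle<1/2$, flip $s_i$. A flip raises $|y|^2$ by more than 2, and $|y|\le h$, so there are $O(k^4)$ flips.

At the end, $u=y/|y|$ satisfies $|\langle u,c-c'\rangle|\ge|c-c'|/(4k^2)$ for all $c,c'\in C$. We answer a query by binary search, returning the $c$ that minimizes $|\langle u,q-c\rangle|$. If $c^*$ is nearest to $q$, then
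$$|c-c^*|\le4k^2|\langle u,c-c^*\rangle|\le8k^2|q-c^*|.\qquad∎$$

The next lemma serves when there are too few points to pay for this preprocessing.

**Lemma 3.3.** *For $n$ points in $\mathbb R^m$, we can find in time $O(nm+n^7)$ a spanning tree in which, for all points $p,q$, every edge on the path from $p$ to $q$ has length at most $n^5|p-q|$.*

*Proof.* Cut the coordinates into chunks of $n^6$, and each chunk into batches of $n^2$. The last ones may be shorter. Fix a chunk. We select coordinates batch by batch. Let $D_t$ be the maximum-norm distance on the coordinates selected from the first $t$ batches, with $D_0=0$, and let $D_*$ be the final one.

To process batch $t$, compute a minimum spanning tree $T_t$ for $D_{t-1}$. For each of its edges, select the coordinate of the batch in which the endpoints differ most.

Call batch $t$ *bad* if, for some value $\tau$ taken by $D_*$, an edge $e$ of $T_t$ has $D_{t-1}(e)\le\tau$ and $D_t(e)>n\tau$. In that case the graph $\{D_t\le\tau\}$ has more components than $\{D_{t-1}\le\tau\}$. This happens fewer than $n$ times for each $\tau$, so fewer than $n^3$ batches are bad.

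Consider a batch $t$ that is not bad, and let $\tau=D_*(p,q)$. Every edge $e$ on the path from $p$ to $q$ in $T_t$ has $D_{t-1}(e)\le D_{t-1}(p,q)\le\tau$, and hence $D_t(e)\le n\tau$. So $p$ and $q$ differ by at most $n^2\tau$ in each coordinate of this batch.

Let $D'$ be the maximum-norm distance on the selected coordinates together with all coordinates of bad batches. The Euclidean distance on the chunk then lies between $D'$ and $n^5D'$. Each batch costs $O(n^3)$, including the test for badness, and computing $D'$ costs $O(n^7)$. Thus a chunk costs $O(n^7)$.

Let $\tilde D^2$ be the sum of $D'^2$ over the chunks. Then $\tilde D(p,q)\le|p-q|\le n^5\tilde D(p,q)$, and a minimum spanning tree for $\tilde D$ has the required property. ∎

**Lemma 3.4 (Grouping).** *Given $X\in\mathbb R^{n\times m}$, in time $O(nm+n\log k)+\Lambda^{O(1)}$ we can divide the rows into at most $k+5n/\Lambda^6$ groups with the following property. If $M$ replaces each row by the centroid of its group, then $\|X-M\|_F^2\le\Lambda^{O(1)}\Delta(X)$.*

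*Proof.* Put $B=\Lambda^6$.

*Case $n<kB^2$.* Delete the $k-1$ longest edges from the tree of Lemma 3.3, and take the components as groups. If the longest remaining edge has length $\rho$, then $\|X-M\|_F^2\le n^3\rho^2$. Deleting this edge too leaves $k+1$ components at mutual distance at least $\rho/n^5$. Fact 2.1(d) gives $\|X-M\|_F^2\le2n^{13}\Delta(X)$.

*Case $n\ge kB^2$.* Put all points in a pool. While the pool has more than $2kB$ points, perform the following round.

1. Take from the pool one point $a_0$ and $2k$ batches of $B$ points.
2. For $t=1,\dots,2k$, use Lemma 3.2 to find a neighbor in $\{a_0,\dots,a_{t-1}\}$ for each point of batch $t$. Let $a_t$ be the point of the batch farthest from its neighbor, and let $\rho_t$ be this distance.
3. Each of $a_0,\dots,a_{2k}$ opens a group. Call the $k$ batches with the largest $\rho_t$ *heavy*, and return their other points to the pool. In the remaining batches, every other point joins the group of its neighbor.

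Points left at the end become singleton groups.

A round permanently removes at least $kB$ points. It costs $O(kB(m+\log k))$, because $B\ge k^6$. This gives the time bound, and the number of groups is at most $3n/B+2kB\le5n/B$.

In one round, let $\rho$ be the least $\rho_t$ of a heavy batch. The points that join groups have total squared distance at most $kB\rho^2$ to their neighbors. On the other hand, $a_0$ and the points $a_t$ of the heavy batches are $k+1$ points at pairwise distance $\Omega(\rho/k^2)$. They contribute $\Omega(\rho^2/k^4)$ to the optimal solution, and they occur in no later round. Summing over the rounds gives $\|X-M\|_F^2=O(k^5B)\,\Delta(X)$. ∎

### 3.2. Reducing the number of distinct points

**Lemma 3.5.** *Given $X\in\mathbb R^{n\times m}$ with $m\le2k$, in time $O(nm+n\log k)+2^{O(\Lambda)}$ we can find a coded $Y$ with $\|X-Y\|_F\le\varepsilon\sqrt{\Delta(X)}$ and keys of $O(\Lambda)$ bits.*

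*Proof.* Take $M$ from Lemma 3.4. By Fact 2.1(b), $\Delta(M)\le\Lambda^{O(1)}\Delta(X)$.

Fix a column $M_j$, and sort the groups by their value in it. The cost of an interval of this list is the one-dimensional 1-means cost of its rows. Start with the whole list as one interval. Repeat $J=k\lceil\log n\rceil$ times: cut the costliest interval at its middle position, unless its cost is zero.

Some optimal clustering of $M_j$ consists of at most $k$ intervals. An interval that costs more than $\Delta(M_j)$ must straddle one of their $k-1$ boundaries. Fewer than $J$ intervals of the bisection tree do so. Hence every final interval costs at most $\Delta(M_j)$.

Do this for each column, and replace each entry by the weighted mean of its interval. The time is $O(\Lambda^3)$ per group and column. By Fact 2.1(a), the resulting matrix $M'$ satisfies $\|M-M'\|_F^2\le(J+1)\Delta(M)$. Therefore $\|X-M'\|_F^2\le\Lambda^{O(1)}\Delta(X)$.

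The interval numbers are keys for $M'$. Round $X-M'$ by Lemma 2.3 with a sufficiently small $\delta=\Lambda^{-O(1)}$, and add $M'$. The keys have $O(k\log\Lambda)=O(\Lambda)$ bits. ∎

### 3.3. Solving the reduced instance

We use two published facts.

* **Sudakov's inequality** [21, Section 3.3]. If the points of a finite set $F$ are at pairwise distance at least $\rho$, and $\gamma$ is a standard Gaussian vector, then $\rho\sqrt{\log|F|}=O(\mathbb E\max_{x\in F}\langle\gamma,x\rangle)$.
* **The Frank–Wolfe method** [17]. Given a point of a compact convex set $K$, it minimizes $|x-y|^2$ over $x\in K$ to additive error $O(\mathrm{diam}(K)^2/t)$, using $t$ linear optimizations over $K$.

**Lemma 3.6.** *Let $Y$ consist of $n$ points in dimension $m=O(\ell)$, given as $2^{O(\Lambda)}$ points with multiplicities. In time $2^{O(\Lambda)}$ we can find $k$ centers of cost at most $(1+\varepsilon)\Delta(Y)$.*

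*Proof.* Write $\Delta=\Delta(Y)$. Given centers of cost $U>0$, we show how to find centers of cost at most $\Delta+\varepsilon U/4$. Gonzalez's farthest-point traversal supplies an initial $U\le2n\Delta$, by Fact 2.1(d). Then $O(\log n)$ repetitions reach $U\le4\Delta$, and one more proves the lemma. We stop early if $U=0$.

Let $s$ range over the powers of two up to $n$. For each $s$, let $\sigma^2=2^jU/(ks)$ for $0\le j\le\lceil\log k\rceil$. In all cases $s\sigma^2\ge U/k\ge\Delta/k$. Fix $s$ and $\sigma$. Counts and sums over $Y$ include multiplicities.

Call $p\in Y$ *dense* if at least $s/2$ points lie within $2\sigma$ of it. Let $Z$ be a maximal set of dense points at pairwise distance more than $6\sigma$. At most $k$ members of $Z$ have an optimal center within $3\sigma$. The balls of radius $2\sigma$ around the other members are disjoint, and each contributes at least $s\sigma^2/2$ to $\Delta$. Hence $|Z|\le3k$.

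For $z\in Z$ define the convex set
$$K=\Big\{z+\sum_{p\in Y}w_p(p-z):\ 0\le w_p\le\frac1s,\ \ \sum_pw_p(\sigma^2+|p-z|^2)\le51\sigma^2\Big\}.$$
The constraints imply $\sum_pw_p|p-z|\le26\sigma$ and $\sum_pw_p^2\le51/s$. Linear optimization over $K$ is a fractional knapsack problem on the distinct points, so it takes time $2^{O(\Lambda)}$.

**Claim 3.7.** *A subset of $K$ with pairwise distances at least $\rho$ has at most $k^{O(\sigma^2/\rho^2)}$ points.*

*Proof.* Let $o(p)$ be the point nearest to $p$ among $z$ and the optimal centers, and put $e_p=p-o(p)$. Then
$$\sum_p|e_p|^2\le\Delta,\qquad |e_p|\le|p-z|,\qquad |o(p)-z|\le2|p-z|.$$
Let $\xi$ be the maximum of $|\langle\gamma,o-z\rangle|/|o-z|$ over the optimal centers $o\ne z$, so that $\mathbb E\xi=O(\sqrt{\log k})$. For $e_p\neq0$, let $\xi_p=\langle\gamma,e_p\rangle/|e_p|$. With $t=\sqrt{2\ln k}$ we have $\mathbb E(\xi_p-t)_+^2\le e^{-t^2/2}=1/k$.

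By Cauchy–Schwarz, every $x\in K$ satisfies
$$\langle\gamma,x-z\rangle\le52\sigma\xi+26\sigma t+\Big(\frac{51}s\sum_p|e_p|^2(\xi_p-t)_+^2\Big)^{1/2}.$$
The last term has expectation at most $\sqrt{51\Delta/(ks)}=O(\sigma)$. Hence $\mathbb E\sup_{x\in K}\langle\gamma,x-z\rangle=O(\sigma\sqrt{\log k})$, and Sudakov's inequality applies. ∎

Call $F\subseteq K$ a *$\rho$-cover* if every point of $K$ is within $\rho$ of $F$. The set $\{z\}$ is a $26\sigma$-cover. We turn a $\rho$-cover $F$ into a $\rho/2$-cover as follows.

1. Around each point of $F$, list the points within distance $\rho$ of a cubic grid of spacing $\rho/(16\sqrt m)$ centered there. They correspond to integer vectors of norm at most $16\sqrt m$, so there are $2^{O(m)}$ of them. Every point of $K$ is within $\rho/16$ of a listed point.
2. For each listed $y$, use Frank–Wolfe to find a point of $K$ within $\mathrm{dist}(y,K)+\rho/8$ of $y$. These points form a $\rho/4$-cover.
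3. Keep a maximal subset with pairwise distances at least $\rho/4$.

Stop as soon as $\rho^2\le\varepsilon\sigma^2/24$. By the claim, every cover that we keep has $k^{O(1/\varepsilon)}$ points.

The union of the final covers, over all $s,\sigma,z$, has size $\Lambda^{O(1)}k^{O(1/\varepsilon)}$. We evaluate all $k$-tuples from this union and keep the best. There are $\Lambda^{O(k)}k^{O(k/\varepsilon)}=2^{O(\Lambda)}$ tuples, so the total time is $2^{O(\Lambda)}$.

It remains to exhibit a good tuple. Let $S$ be an optimal cluster, with centroid $c$ and cost $C_S$. Choose $s$ with $s\le|S|<2s$, and the least $j$ with $s\sigma^2\ge C_S$. Then $s\sigma^2\le2C_S+U/k$.

The point $p\in S$ nearest to $c$ has $|p-c|\le\sigma$. The mean squared distance from $S$ to $p$ is at most $2\sigma^2$, so $p$ is dense by Markov's inequality. Thus some $z\in Z$ has $|z-c|\le7\sigma$. For this $z$, the weights $1/|S|$ on $S$ satisfy the constraints, and so $c\in K$.

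Replacing $c$ by a nearest point of the final cover raises the cost of $S$ by at most
$$|S|\,\varepsilon\sigma^2/24\le\varepsilon(2C_S+U/k)/12.$$
These increases sum to at most $\varepsilon U/4$. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.5 and then Lemma 3.6. Assign each distinct row to its nearest center, label the input points through their keys, and compute the centroids. The rounded set is a $3\varepsilon$-proxy with offset 0. Dividing $\varepsilon$ by a constant and using (2) gives the theorem. ∎

## 4. A linear time algorithm in any dimension

### 4.1. Outline

We first reduce the dimension to $2\ell$. Each stage cuts the columns into blocks and keeps the strongest directions of each block. The dimension at least halves while the blocks grow slowly, so both the running times and the errors form convergent series.

Rounding all $2\ell$ coordinates as in Lemma 3.5 would take about $\ell\log\Lambda$ bits per point, which is too many. We treat only the $2k$ strongest coordinates in that way. For the others, (1) shows that a small spectral error is enough. We round them coarsely, find the half of the directions in which the rounding error is largest, and encode the error in those directions recursively.

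### 4.2. The algorithm

The subroutine Rotate expresses each block of columns in approximate principal axes. It is specified in Lemma 4.2.

> **Algorithm Cluster$(P,k,\varepsilon)$**
>
> 1. Set $X=P$. If $n<b^2$, replace $X$ by the matrix of Lemma 4.3.
> 2. For $i=1,2,\dots$, while $X$ has more than $2\ell$ columns, put $r_i=2\ell i^2$ and do the following.
>    * If $X$ has at most $4r_i$ columns, Rotate it as one block and keep the first $2\ell$ columns.
>    * Otherwise, cut $X$ into blocks of between $2r_i$ and $4r_i$ columns, Rotate, and keep the first $r_i$ columns of each block.
> 3. Let $m$ be the number of columns. If $m>2k$, Rotate $X$ as one block.
> 4. Round the first $\min(m,2k)$ columns by Lemma 3.5.
> 5. For $r=2k,4k,8k,\dots$ with $r<m$, let $V_r$ consist of columns $r+1,\dots,2r$, padded with zero columns if necessary. Replace it by Spectral-Round$(V_r,(r/(2\ell))^2)$.
> 6. Apply Lemma 3.6 to the resulting coded matrix $Y$, and assign each distinct row to its nearest center. Label $P$ through the keys, and compute the centroids in $P$.

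**Figure 1.** The $k$-means algorithm.

> **Algorithm Spectral-Round$(V,\delta)$**, where $V$ has $r$ columns
>
> 1. If $r\le4k$, return the rounding of $V$ from Lemma 2.3 with precision $\delta/\sqrt r$.
> 2. Round $V$ to $\hat V$ with precision $\delta/10$, and put $E=V-\hat V$.
> 3. Rotate $E$ as one block, obtaining $W$ and $\tilde E\approx EW$. Put $h=\lceil r/2\rceil$.
> 4. Let $Y'=$ Spectral-Round$(\tilde E_{\le h},1)$. Return $\hat V+Y'(W_{\le h})^T$ in coded form.

**Figure 2.** Rounding with small spectral error.

### 4.3. Correctness and running time

**Theorem 4.1.** *For $\varepsilon$ below an absolute constant, Cluster returns a partition of cost at most $(1+O(\varepsilon))\Delta(P)$ in time $O(nd+n\log k)+2^{O(\Lambda)}$.*

The proof uses three lemmas.

**Lemma 4.2 (Rotate).** *Let $X\in\mathbb R^{n\times m}$ be cut into blocks $X_i$ of between $2k$ and $g$ columns, where $g=O(\Lambda^5)$. We can compute orthogonal matrices $W_i$ and matrices $\tilde X_i$ such that*
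$$\sum_i\|\tilde X_i-X_iW_i\|_F^2\le\frac{\varepsilon^2\Delta(X)}{g^2},\qquad \sum_i\|(\tilde X_i)_{>r}\|_2^2\le\frac{16\Delta(X)}r\quad(2k\le r\le g). \tag{3}$$
*The time is $O(nm(1+g/\Lambda)+mg^{1.91})+2^{O(\Lambda)}$.*

*Proof.* Write $\Delta=\Delta(X)$. Lemma 3.4 gives $X=M+R$ with $\|R\|_F^2\le\alpha\Delta$, for a known $\alpha=\Lambda^{O(1)}$ with $\alpha\ge1$. The rows of $R$ sum to zero in each group, so
$$X_i^TX_i=M_i^TM_i+R_i^TR_i.$$

Put $\delta=\varepsilon/(\alpha g^2)$ and $e_i=\delta\|R_i\|_F^2$. Approximate $R_i^TR_i$ by Lemma 2.4, symmetrize the result, and add $M_i^TM_i+e_iI$. This gives a matrix $G_i$ with
$$X_i^TX_i\preceq G_i\preceq X_i^TX_i+2e_iI.$$
Apply Lemma 2.5 to $G_i$ to get $W_i$. By Fact 2.1(c) and (a),
$$\sum_i\|(X_iW_i)_{>r}\|_2^2\le\sum_i\Big(\frac{4\Delta(X_i)}r+4e_i\Big)\le\frac{9\Delta}r .$$

Let $\tilde X_i$ be $M_iW_i$ plus the approximation to $R_iW_i$ from Lemma 2.4. The total squared error is at most $\delta^2g\alpha\Delta$, which proves the first bound in (3). The second follows by the triangle inequality.

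Grouping costs $O(nm)+\Lambda^{O(1)}$, since $m\ge2k$. Consider a block of width $g'$. The exact products $M_i^TM_i$ and $M_iW_i$ need only one weighted row per group. Strassen's algorithm computes them in time $O(ng'+g'^{2.81})$, including the copying of rows. The approximate products cost $O(ng'(1+g'/\Lambda)+g'^2)$, and $W_i$ costs $O(g'^{2.91})$. Summing over the blocks gives the bound. ∎

The term $mg^{1.91}$ is too large when there are very few points. Step 1 covers that case.

**Lemma 4.3.** *If $n<b^2$, a $3\varepsilon$-proxy of $P$ with offset 0 and at most $n$ columns can be found in time $O(nd)+2^{O(\Lambda)}$.*

*Proof.* Take the tree of Lemma 3.3. Let the rows of $E$ be the unit vectors along its edges of nonzero length. Cut $E$ into $J\le\lceil n/b\rceil$ strips of at most $b$ rows. Since $n<b^2$, we have $J^2=O(n)$.

Round the transpose of each strip by Lemma 2.3 with $\delta=\varepsilon/n^7$. This gives $\hat E$ with $\|E-\hat E\|_F\le\delta\sqrt n$, in which each column of each strip has a key of $O(\Lambda)$ bits. For each pair of strips, count how often each pair of keys occurs in the same column. The counting takes time $O(J^2d)+2^{O(\Lambda)}$, and the counts determine $\hat E\hat E^T$ in time $2^{O(\Lambda)}$.

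Rebuild the points along the tree, using the rows of $\hat E$ multiplied by the original edge lengths. Each difference $p-q$ changes by at most
$$n\cdot\delta\sqrt n\cdot n^5|p-q|\le\varepsilon|p-q|.$$
By (1), the new points form a $3\varepsilon$-proxy. We never write them out in $\mathbb R^d$. A Cholesky factorization of $\hat E\hat E^T$ gives a congruent copy in $\mathbb R^n$. ∎

**Lemma 4.4 (Spectral rounding).** *Let $V\in\mathbb R^{n\times r}$, with $r\log(k/\delta)=O(\Lambda)$. In time $O(nr)+2^{O(\Lambda)}$, Spectral-Round returns a coded $Y$ with*
$$\|V-Y\|_2\le\delta\|V\|_F/\sqrt r$$
*and keys of $O(r\log(k/\delta)+\log^2\Lambda)$ bits.*

*Proof.* We use induction on $r$. The case $r\le4k$ is Lemma 2.3. Otherwise $h\ge2k$, and
$$(V-Y)W=(EW-\tilde E)+\big[\,\tilde E_{\le h}-Y'\ \big|\ 0\,\big]+\big[\,0\ \big|\ \tilde E_{>h}\,\big].$$
Put $\theta=\|E\|_F/\sqrt r$. We apply (3) with $g=r$ and $\Delta(E)\le\|E\|_F^2$ to bound the three spectral norms.

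* The first is at most $\|E\|_F/r\le\theta$.
* By induction, the second is at most $\|\tilde E\|_F/\sqrt h\le3\theta$.
* The third is at most $4\|E\|_F/\sqrt h\le6\theta$.

Their sum is at most $10\theta\le\delta\|V\|_F/\sqrt r$.

The widths decrease geometrically over $O(\log\Lambda)$ levels, and the keys of the levels are concatenated. Lemma 2.3 therefore gives the key length. A level of width $r'$ costs $O(nr')+2^{O(\Lambda)}$, because the product in step 4 of Figure 2 is formed only once per key. ∎

*Proof of Theorem 4.1.*

**Steps 1 and 2.** Consider a stage that keeps $r$ columns per block, and take $g=4r_i$ in Lemma 4.2. By (3), the rotated matrix is a $(3\varepsilon/g)$-proxy of the current $X$. By (1), a discarded block $T$ contributes $\|T\|_F^2-\mathrm{tr}(\Pi TT^T)$ to the cost, where
$$0\le\mathrm{tr}(\Pi TT^T)\le k\|T\|_2^2 .$$
By (3), these traces sum to at most $16k\Delta(X)/r$. So the stage produces an $O(k/r)$-proxy with nonnegative offset.

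The error is $O(\varepsilon/i^2)$ at stage $i$, and $O(\varepsilon)$ at the last stage. Hence, after step 2, $X$ is an $O(\varepsilon)$-proxy of $P$ with nonnegative offset. Write $\Delta=\Delta(X)$ for this matrix, and note that $\Delta=O(\Delta(P))$.

If $n<b^2$, then after step 1 the matrix has size $\Lambda^{O(1)}$, and steps 2 to 5 cost $2^{O(\Lambda)}$. Otherwise $\Lambda^{1.91}=O(n)$. Stage $i$ starts with at most $d/2^{i-1}$ columns. Thus $i\le1+\log d$, and $g=O(\Lambda i^2)=O(\Lambda^5)$ as Lemma 4.2 requires. The stages together cost
$$\sum_iO(nd\,i^4/2^i)+2^{O(\Lambda)}=O(nd)+2^{O(\Lambda)}.$$

**Steps 3 to 5.** Steps 3 and 4 produce an $O(\varepsilon)$-proxy of $X$ with offset 0. In step 5, let $Y_r$ replace $V_r$, and put $\delta_r=(r/(2\ell))^2\le1$. By (3),
$$\|V_r\|_2^2\le16\Delta/r,\qquad\text{and hence}\qquad \|V_r\|_F^2\le16\Delta.$$
Both $V_r$ and $Y_r$ have $r$ columns. So Lemma 4.4 gives $\|V_r-Y_r\|_2\le\delta_r\|V_r\|_2$ and $\|V_r-Y_r\|_F\le\delta_r\|V_r\|_F$. For every partition, it follows that
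$$\sum_r\big|\mathrm{tr}\big(\Pi(V_rV_r^T-Y_rY_r^T)\big)\big|\le\sum_r\frac{48k\delta_r\Delta}r=O(k/\ell)\,\Delta=O(\varepsilon)\Delta .$$
The remaining part of the change in (1) does not depend on the partition, and
$$\sum_r\big|\|V_r\|_F^2-\|Y_r\|_F^2\big|\le\sum_r48\delta_r\Delta=O(\Delta).$$
Therefore $Y$ is an $\eta$-proxy of $P$, with $\eta=O(\varepsilon)$ and an offset $a\ge-O(\Delta(P))$.

These steps cost $O(nm+n\log k)+2^{O(\Lambda)}$, where $m\le d$ if $n\ge b^2$. The matrix $Y$ has at most $4\ell$ columns. Since $r$ doubles each time and stays below $2\ell$, the keys of $Y$ have length
$$O(\Lambda)+\sum_rO\big(r\log k+r\log(2\ell/r)+\log^2\Lambda\big)=O(\Lambda).$$

**Step 6.** Lemma 3.6 applies, and this step takes time $O(nd)+2^{O(\Lambda)}$. We have $\Delta(Y)+a\le(1+\eta)\Delta(P)$, and in particular $\Delta(Y)=O(\Delta(P))$. The returned partition $\mathcal C$ therefore satisfies
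$$(1-\eta)\,\mathrm{cost}(P,\mathcal C)\le(1+\varepsilon)\Delta(Y)+a\le(1+O(\varepsilon))\Delta(P).\qquad∎$$

*Proof of Theorem 1.1.* Divide $\varepsilon$ by a sufficiently large constant, and apply Theorem 4.1 and (2). This proves the first bound.

Now suppose the coordinates are integers. The term $n\log k$ matters only if $d<\log k$ and $n\ge b^2$. In that case steps 1 to 3 and step 5 do nothing. The term comes only from the binary search in Lemma 3.2, and both $C$ and the queries consist of input points.

Replace each projection by the integer $\kappa(x)=\lfloor8k^2\langle u,x\rangle\rfloor$, and return the $c\in C$ whose value is nearest to $\kappa(q)$. Distinct points of $C$ are at distance at least 1, so they have distinct values. Hence a query $q\in C$ is answered exactly. For any other query, the nearest point $c^*$ has $|q-c^*|\ge1$, and so
$$|\langle u,q-c\rangle|\le|q-c^*|+\frac1{4k^2}\le2|q-c^*|.$$
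The factor $O(k^2)$ in Lemma 3.2 is thus preserved.

A static fusion tree [11] on $t$ integers of $O(w)$ bits, where $w$ is the word length, is built in $O(t^4)$ time. It finds predecessors and successors in time $O(1+\log t/\log w)$. Here $t\le2k$ and $w=\Omega(k)$, so each search takes constant time. ∎

## 5. Concluding remarks

The algorithm relies on large lookup tables and is not meant as a practical method. Its bound is in terms of $nd$, and it does not exploit sparsity. We have not shown that the term $n\log k$ is necessary for real inputs in our model; it matters only when $d<\log k$.
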